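# The Learning Curve of Nonlinear Scalar-on-Image Regression from Noisy Images

Claude

*Autonomous unpublished manuscript*

## Abstract

How many subjects are needed to predict an outcome from an image when nothing is assumed about their relationship? We study this question for a bounded response and a latent image in a Sobolev ellipsoid, observed in Gaussian white noise of known level. Their joint law is arbitrary. We determine the minimax excess prediction risk to leading exponential order as the signal-to-noise ratio grows. For $d$-dimensional images of smoothness $\alpha\le d/2$, the formula holds at every sample size. For smoother images it holds up to an explicit critical sample size. At every smoothness, the minimax risk falls from its trivial value to zero when $\log n$ crosses the Shannon capacity of the imaging channel. This threshold is attained by an averaged posterior mean under a Gaussian working likelihood and a normalized single-layer network prior with soft-thresholded Matérn weights. The main tool is an asymptotically sharp bound on the Rényi information between an image and its noisy version, valid for every law on the ellipsoid.

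## 1. Introduction

Scalar-on-image regression predicts an outcome from a large number of noisy voxels. A basic question in planning an imaging study is how many subjects are needed before a nonlinear relationship can be learned. Schulz et al. (2020) found that kernel and deep models did not improve on linear ones for brain images at the available sample sizes, and suggested noise as one explanation.

Bayesian methods address small samples through spatial priors. Kang et al. (2018) introduced the soft-thresholded Gaussian process for linear scalar-on-image regression. Wu, Wu and Kang (2025) used it for the weights of a spatially varying single-layer neural network (SV-NN). They assume that the regression function is an integral of hidden units, and their theory concerns consistency. It gives neither a rate nor a required sample size.

Without such structure, regression on a function typically has logarithmic rates (Mas, 2012; Meister, 2016; Liu, 2026), unless the regression function is supersmooth (Jirak et al., 2025). Noise changes the problem, because the observed image then follows a Gaussian mixture. In fixed dimension, such mixtures can be estimated at nearly parametric rates (Jia et al., 2023; Chen and Wu, 2026).

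The closest work in infinite dimensions is that of Delaigle and Meister (2021). They obtain polynomial rates for the density of noisy curves under a stretched exponential bound on the covariance tail. Their noise level is fixed, and their upper and lower exponents differ. Gadat et al. (2020) treat classification with one mean curve per class. These results do not describe the passage from the logarithmic regime to the polynomial one.

Information theory suggests where that passage begins. The output law of a channel can be approximated with about $\exp(\text{capacity})$ inputs (Wyner, 1975; Han and Verdú, 1993). For random codes from a given ensemble, the error of this approximation has been studied by Hayashi (2006) and Parizi et al. (2017). A minimax result needs two further ingredients: a sharp bound over all input laws, and an account of the infinitely many fine-scale coordinates of an image.

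In this paper, we supply both. Let $a=\alpha/d$, let $R$ be the radius of the ellipsoid in noise units, and let $m=R^{2/(2a+1)}$. For $a\le1/2$ we prove that, as $R\to\infty$ and uniformly in $n$, the minimax risk satisfies
$$
\log\frac1{\mathcal R_n}=\max_{0\le\rho\le2a}\frac{\rho\log n-m\Psi(\rho)}{1+\rho}+o(m)+O(\log\log n),
$$
with an explicit function $\Psi$. The range $a\le1/2$ accommodates piecewise smooth images with edges. For $a>1/2$ the formula holds with $\rho\le1$, up to a critical sample size. For all $a$, we show that a normalized SV-NN attains the sharp threshold for consistency, and we bound the error in estimating the importance of image regions.

Section 2 gives the model and the prior. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Method

### 2.1 Scalar-on-image regression with noisy images

Let $\mathcal B=[0,1]^d$. For $s\in L^2(\mathcal B)$, write $s_j$ for its coefficients in the real trigonometric basis, ordered by frequency. Each subject has a latent image $S$ and a response $Y$, with joint law $G$. After division by the known noise level, we observe $n$ independent copies of $(X,Y)$, where
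$$
X_j=S_j+Z_j,\qquad j\ge1, \tag{1}
$$
and the $Z_j$ are independent standard normal variables, independent of $(S,Y)$.

Let $\mu$ be the law of $Z$. Put $x(s)=\sum_js_jx_j$ and
$$
e_s(x)=\exp\{x(s)-\|s\|^2/2\},
$$
which is the density of $s+Z$ with respect to $\mu$. The law $P_G$ of $X$ has density $p_G=\int e_s\,dG$. By Bayes' formula,
$$
f_G(x):=E(Y\mid X=x)=\frac{g_G(x)}{p_G(x)},\qquad g_G=\int y\,e_s\,dG(s,y). \tag{2}
$$
Thus the regression function is always a ratio of two single-layer networks whose weights are images. The minimax excess risk over a class $\mathcal G$ is
$$
\mathcal R_n=\inf_{\hat f}\sup_{G\in\mathcal G}E\|\hat f-f_G\|_G^2,\qquad \|f\|_G^2=\int f^2\,dP_G .
$$

### 2.2 Prior Specifications

Formula (2) suggests the normalized SV-NN
$$
\psi(x)=\frac{\sum_{k=1}^K\zeta_ke_{\phi_k}(x)}{\sum_{k=1}^Ke_{\phi_k}(x)},\qquad \phi_k=\mathfrak T_\upsilon(\tilde\phi_k). \tag{3}
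$$
Here $\mathfrak T_\upsilon(u)=\operatorname{sgn}(u)(|u|-\upsilon)_+$. The width $K\ge1$ has prior probability $2^{-K}$. The $\zeta_k$ are uniform signs and the $\tilde\phi_k$ are centered Gaussian processes, all independent.

For any prior $\Pi$ on functions with values in $[-1,1]$, we use a Gaussian working likelihood and average the posterior means:
$$
d\Pi_i(\psi)\propto\exp\Big[-\frac18\sum_{j\le i}\{Y^{(j)}-\psi(X^{(j)})\}^2\Big]d\Pi(\psi),\qquad
\hat f_\Pi=\frac1{n+1}\sum_{i=0}^n\int\psi\,d\Pi_i . \tag{4}
$$
Superscripts index subjects. This is the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004).

## 3. Theory

The smoothness $a>0$ is fixed throughout. Constants $C$ and $c$ depend only on $a$ unless stated otherwise.

**Condition 1** *The class $\mathcal G$ consists of all laws on $\mathcal E\times[-1,1]$, where $\mathcal E=\{s:\sum_jj^{2a}s_j^2\le R^2\}$ and $R\ge1$. We write $m=R^{2/(2a+1)}$.*

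Up to equivalence of norms, $\mathcal E$ is a periodic Sobolev ball of smoothness $\alpha=ad$. The limit $R\to\infty$ is the limit of small noise. The estimator zero shows that $\mathcal R_n\le1$.

**Condition 2** *In (3), the threshold $\upsilon>0$ is fixed, and $\tilde\phi_k$ has a Matérn covariance with fixed parameters.*

### 3.1 Information in a Noisy Image

Define
$$
\Lambda(s,x)=\frac{e_s(x)}{p_G(x)},\qquad \Lambda=\Lambda(S,X),\qquad J_\rho(G)=E\Lambda^\rho .
$$
Then $\rho^{-1}\log J_\rho(G)$ is the Rényi divergence of order $1+\rho$ between the law of $(S,X)$ and the product of its marginals.

For $u\ge0$, let $r(u)$ be the nonnegative root of $r^2+r=u^2$, and put $F(u)=r(u)-\frac12\log\{1+r(u)\}$. For $0<\rho\le1$ and $\eta>0$, define
$$
h_\rho(\eta)=\max_{t\ge0}\Big[F\{(1+\rho)t\}-\rho F(t)-F(\sqrt{1+\eta}\,t)\Big], \tag{5}
$$
$$
\kappa_\rho=\Big\{\frac1a\int_0^\infty h_\rho(u^{2a})\,du\Big\}^{2a/(2a+1)},\qquad \Psi(\rho)=\Big(a+\frac12\Big)\kappa_\rho,\qquad\Psi(0)=0 .
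$$
Finally, let
$$
c_a=a\Big(\frac{2a+1}{2a}\Big)^{1/(2a+1)}.
$$
By water-filling (Shannon, 1949), the capacity of channel (1) with inputs in $\mathcal E$ is $c_am\{1+o(1)\}$.

**Lemma 1** *Let $0<\rho\le1$ and $\beta=1+\rho$.*

*(a) The maximizer $t$ in (5) is unique and continuous in $(\rho,\eta)$. It is positive exactly when $\eta<\rho\beta$. Put*
$$
r_0=r(\sqrt{1+\eta}\,t),\quad r_1=r(t),\quad r_2=r(\beta t),\quad \sigma^2=\frac{r_0}{1+\eta},\quad \ell=\frac12\log(1+r_1)+\frac{r_2}\beta-r_1 .
$$
*Then $r_2=r_0+\rho r_1$ and $\beta r_1\le r_2\le\beta r_1+\rho/2$. If $t>0$, then $\eta(1+r_1)\le3\rho$.*

*(b) The function $\Psi$ is continuously differentiable on $[0,1]$, and $\Psi'(0)=c_a$. With the integrands evaluated at $\eta=\kappa_\rho u^{2a}$,*
$$
\int_0^\infty h_\rho\,du=a\kappa_\rho,\qquad\int_0^\infty\eta\sigma^2du=\kappa_\rho,\qquad\int_0^\infty\ell\,du=\Psi'(\rho).
$$

The next inequality is the main tool. The difficulty is that the unknown density $p_G$ enters $J_\rho$ with a negative power.

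**Lemma 2** *Let $0<\rho\le1$ and $0<\eta_j\to\infty$. If $\sum_j\eta_jS_j^2\le T$ almost surely under $G$, then*
$$
\log J_\rho(G)\le T/2+\sum_jh_\rho(\eta_j).
$$

To describe the laws that nearly attain this bound, put
$$
D_\rho=\rho\Psi'(\rho)-\Psi(\rho),\qquad\lambda_\rho=\Psi'(\rho)+D_\rho .
$$

**Lemma 3** *Fix $0<\rho\le1$. As $R\to\infty$, there are $N=O(m)$, $K=\exp\{m\Psi'(\rho)+o(m)\}$, and images $s^1,\dots,s^K$ in the span of the first $N$ basis functions, with $\sum_jj^{2a}(s^k_j)^2\le\{1+o(1)\}R^2$, that have the following property. Let $P_0$ be the law of $X$ when $S$ is uniform on these images, and put*
$$
w_k=\frac{e_{s^k}}{\sum_le_{s^l}},\qquad A_k=\{w_k\ge0.99\}.
$$
*Then, uniformly over a set of at least $K/2$ indices $k$,*
$$
P_0(A_k)\ge K^{-1}e^{-mD_\rho-o(m)},\qquad\int w_k^2\,dP_0\le K^{-1}e^{-mD_\rho+o(m)}. \tag{6}
$$

**Theorem 1** *Under Condition 1, $\log J_\rho(G)\le m\Psi(\rho)$ for all $G\in\mathcal G$ and $0<\rho\le1$. For each such $\rho$, as $R\to\infty$,*
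$$
\sup_{G\in\mathcal G}\log J_\rho(G)=m\Psi(\rho)+o(m).
$$

### 3.2 The Minimax Learning Curve

We first record two standard facts. The second is a form of the soft covering lemma. Write $\omega(u)=\min(u^2,|u|)$.

**Lemma 4** *Suppose $|Y|\le1$.*

*(a) For all probability measures $\Pi$ and $\nu$ on functions with values in $[-1,1]$,*
$$
E\|\hat f_\Pi-f_G\|_G^2\le\int\|\psi-f_G\|_G^2\,d\nu+\frac{8\,\mathrm{KL}(\nu\|\Pi)}{n+1}.
$$

*(b) Draw $(S^k,Y^k,\zeta_k)$, $k\le K$, independently, where $(S^k,Y^k)\sim G$ and $\zeta_k$ is a sign with conditional mean $Y^k$. Then $\hat g=K^{-1}\sum_k\zeta_ke_{S^k}$ satisfies*
$$
E\int\omega\Big(\frac{\hat g-g_G}{p_G}\Big)dP_G\le8E\min(1,\Lambda/K)\le8J_\rho(G)K^{-\rho},\qquad0<\rho\le1 .
$$
*The same bound holds with $K^{-1}\sum_ke_{S^k}-p_G$ in place of $\hat g-g_G$.*

Describing all $K$ sampled images to full precision costs too much to give the optimal risk. We instead sample fewer images at finer scales, as in entropy bounds for convex hulls (Carl et al., 1999). Each unit must also be clipped against a coarse approximation of $p_G$.

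**Lemma 5** *Consider model (1) in any separable Hilbert space. Let $\mathcal S$ be a set with a $\delta$-net of log-cardinality at most $A\delta^{-1/a}$ for each $\delta\le1$, where $A\ge1$. Let $0<\rho\le\min(1,2a)$, $J\ge1$ and $n\ge3$. There is a finitely supported prior $\Pi$ such that*
$$
E\|\hat f_\Pi-f_G\|_G^2\le CA(\log n)^C\,(J/n^\rho)^{1/(1+\rho)}
$$
*for every $G$ on $\mathcal S\times[-1,1]$ with $J_\rho(G)\le J$.*

For the lower bound, we attach an unknown fine-scale pattern to each image of Lemma 3.

**Lemma 6** *Under Condition 1, as $R\to\infty$, uniformly in $n\ge1$ and $\rho\in[0,1]$,*
$$
\log(1/\mathcal R_n)\le mD_\rho+\frac{2a}{2a+1}(\log n-m\lambda_\rho)_++o(m).
$$

The two bounds meet. Define
$$
\mathsf E(\lambda)=\max_{0\le\rho\le\min(1,2a)}\frac{\rho\lambda-\Psi(\rho)}{1+\rho}.
$$

**Theorem 2** *Assume Condition 1, let $n\ge3$, and put $\lambda=(\log n)/m$.*

*(a) For every $a>0$ and $R\ge1$,*
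$$
\mathcal R_n\le\varepsilon_n^2:=CR^{1/a}(\log n)^C\,e^{-m\mathsf E(\lambda)}.
$$

*(b) As $R\to\infty$,*
$$
\mathcal R_n\ge e^{-m\mathsf E(\lambda)-o(m)}.
$$
*This holds uniformly over all $n$ if $a\le1/2$, and uniformly over $\lambda\le\lambda_1$ if $a>1/2$.*

*(c) We have $\mathsf E(\lambda)=0$ for $\lambda\le c_a$, $\mathsf E(\lambda)>0$ for $\lambda>c_a$, and $\lambda_1>c_a$. If $a\le1/2$ and $\lambda\ge\lambda_{2a}$, the maximum defining $\mathsf E$ is attained at $\rho=2a$.*

For $\alpha\le d/2$, the learning curve therefore has three parts on logarithmic axes. It is flat until $\log n$ reaches the capacity, then bends, and finally follows the line
$$
\mathcal R_n\approx e^{m\Psi(2a)/(2a+1)}\,n^{-2\alpha/(2\alpha+d)}.
$$
The power of $n$ is the classical one for estimating a single image of smoothness $\alpha$. The exponential factor is the cost of allowing an arbitrary joint law.

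For example, let $\alpha=d/2$, so that $m=R$. The threshold is $\log n=R/\sqrt2$. At $\rho=1$, equation (7) below gives
$$
\eta\sigma^2=\frac{(2-\eta)(4+\eta)}{(8-\eta)(1+\eta)},\qquad 0<\eta<2 .
$$
Integration yields $\Psi(1)^2=2+9\log3-16\log2$, so the final part of the curve is approximately $e^{0.446R}n^{-1/2}$.

### 3.3 Capacity Threshold and Selection of Important Regions

The prior in Lemma 5 is tuned to $a$, $R$ and $n$. The prior (3) uses none of them and still attains the threshold.

**Theorem 3** *Assume Conditions 1 and 2, and let $\Pi$ be the prior (3).*

*(a) There are constants $C$ and $b$, depending only on $a$, $d$ and the prior, such that for all $G\in\mathcal G$, integers $K\ge1$ and $0<\delta\le1$,*
$$
E\|\hat f_\Pi-f_G\|_G^2\le C\Big\{E\min(1,\Lambda/K)+\delta+\frac{K(R/\delta)^b}n\Big\}.
$$

*(b) Fix $0<\theta<1$ and let $R\to\infty$. If $\log n\ge(1+\theta)c_am$, then $\sup_{G\in\mathcal G}E\|\hat f_\Pi-f_G\|_G^2\to0$ exponentially in $m$. If $\log n\le(1-\theta)c_am$, then $\mathcal R_n\to1$.*

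Part (a) involves the information in the actual image law. It gives a smaller sufficient sample size when that law uses less than the full capacity.

For a measurable region $\mathcal U\subset\mathcal B$, let $f_{G,-\mathcal U}$ be the regression of $Y$ on the noisy image restricted to $\mathcal B\setminus\mathcal U$. Define the importance of the region by $I(\mathcal U)=\|f_G-f_{G,-\mathcal U}\|_G$. Its square is the increase in optimal prediction error when the region is withheld.

**Corollary 4** *Under Condition 1, there are estimators based on $2n$ subjects such that $E\{\hat I(\mathcal U)-I(\mathcal U)\}^2\le C\varepsilon_n^2$ for every $\mathcal U$ and $G\in\mathcal G$. Given $T$ regions and $t>0$, select those with $\hat I>t$. With probability at least $1-CT\varepsilon_n^2/t^2$, this selects every region with $I\ge2t$ and none with $I=0$.*

## 4. Conclusion

In white noise, the regression function is a normalized single-layer network whatever the relationship between the latent image and the response. Over a Sobolev ellipsoid, Shannon capacity determines when learning becomes possible. For $\alpha\le d/2$, the maximal Rényi information determines the rest of the learning curve to leading exponential order.

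Several questions remain open. For $a>1/2$ and $\lambda>\lambda_1$, the exponent is only shown to lie between $D_1+(\lambda-\lambda_1)/2$ and $D_1+2a(\lambda-\lambda_1)/(2a+1)$. The soft-thresholded prior is shown to attain the threshold, but not the whole curve. No guarantee is given for posterior computation, and unknown or non-Gaussian noise is not treated.

## Appendix A. Proofs

Some lower bounds are constructed in an ellipsoid of squared radius $\{1+o(1)\}R^2$. They transfer to $\mathcal G$ as follows. Apply the construction with $(1-\theta)m$ in place of $m$, which changes the exponents by $O(\theta m)$, and then let $\theta\downarrow0$.

We also use a bound on ratios. Suppose $p>0$ and $|g|\le p$. Let $\psi$ be $\hat g/\hat p$ clipped to $[-1,1]$, with $\psi=0$ if $\hat p\le0$. Considering separately $|\hat p-p|\ge p/2$ and its complement gives
$$
|\psi-g/p|\le\min\{2,\;4(|\hat g-g|+|\hat p-p|)/p\}. \tag{$*$}
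$$

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

(a) Define $r_0,r_1,r_2$ as in the statement for every $t\ge0$. The inequality $(\beta r_1)^2+\beta r_1\le\beta^2t^2$ gives $r_2\ge\beta r_1$. Also,
$$
r_2+\tfrac12=(\beta^2t^2+\tfrac14)^{1/2}\le\beta(r_1+\tfrac12),
$$
which gives the upper bound on $r_2$.

Since $uF'(u)=r(u)$, the derivative of the objective in (5) is $(y-r_0)/t$, where $y=r_2-\rho r_1\ge0$. Its sign is that of $(y^2+y)/t^2-1-\eta$. Put $z=1/(1+r_1)$. Using $t^2=r_1(1+r_1)$ and $r_2(1+r_2)=\beta^2t^2$, we obtain
$$
\frac{y^2+y}{t^2}-1=\eta_*(z):=\rho\Big\{2+\rho+\rho(1-z)-\sqrt{z^2+4\beta^2(1-z)}\Big\}. \tag{7}
$$
Here $\eta_*(0)=0$ and $\eta_*(1)=\rho\beta$. Moreover $\eta_*'\ge\rho$, because
$$
(2\beta^2-z)^2-\beta^2\{z^2+4\beta^2(1-z)\}=(\beta^2-1)z(4\beta^2-z)\ge0 .
$$

As $t$ increases, $z$ decreases from 1 to 0. Hence the maximizer is unique, and it solves $\eta_*(z)=\min(\eta,\rho\beta)$. This gives continuity, the criterion for $t>0$, and $r_0=y$. The square root in (7) is at least $2\beta(1-z)$, so $\eta_*(z)\le3\rho z$. This proves (a).

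(b) Part (a) implies
$$
h_\rho(\eta)=\tfrac12\{\log(1+r_0)+\rho\log(1+r_1)-\log(1+r_2)\}. \tag{8}
$$
The functions $h_\rho$, $\ell$ and $\sigma^2$ vanish for $\eta\ge\rho\beta$. For $\eta<\rho\beta$, both $h_\rho$ and $\ell$ lie in $[0,\frac12\log(3\rho/\eta)+\frac12]$, and $\eta\sigma^2\le3\rho$. These bounds justify the limits and differentiations below.

Because the maximizer is unique and continuous, the envelope theorem gives $\partial_\eta h_\rho=-\sigma^2/2$ and $\partial_\rho h_\rho=\ell$. Let $H(\rho)=\int_0^\infty h_\rho(u^{2a})du$. With the integrands evaluated at $\eta=u^{2a}$, integration by parts and differentiation give
$$
H/a=\int\eta\sigma^2du,\qquad H'=\int\ell\,du .
$$
By definition, $H=a\kappa_\rho^{1+1/(2a)}$, and so $\Psi'=\kappa_\rho^{-1/(2a)}H'$. Rescaling $u$ gives the three identities.

As $\rho\to0$, $\eta_*(z)/\rho\to z$ uniformly. At $\eta=\rho u^{2a}$ with $u<1$, it follows that $1+r_1\to u^{-2a}$. Consequently $\eta\sigma^2/\rho\to1-u^{2a}$ and $\ell\to-a\log u$. Therefore
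$$
H/a\sim\frac{2a}{2a+1}\rho^{1+1/(2a)},\qquad H'\sim a\rho^{1/(2a)}.
$$
Thus $\Psi(\rho)\to0$ and $\Psi'(\rho)\to c_a$. ∎

#### A.1.2 Proof of Lemma 2

Consider first one coordinate, with the parameters of Lemma 1(a). Put $q=1+r_0$, so that $q\sigma^2=t^2$, and let $\gamma=\mathcal N(0,q)$. With $\beta_1=1$ and $\beta_2=\beta$, define two auxiliary channels
$$
V_i(\cdot\mid s)=\mathcal N\Big(\frac{\beta_iqs}{1+r_i},\frac q{1+r_i}\Big),\qquad i=1,2 .
$$
Their densities $M_i$ with respect to $\gamma$ satisfy
$$
\log M_i(s,x)=\frac12\log(1+r_i)+\beta_isx-\frac{r_ix^2}{2q}-\frac{\beta_i^2qs^2}{2(1+r_i)}. \tag{9}
$$
We need three properties of these channels.

First, for a positive function $B$ that does not depend on $s$,
$$
e_s(x)=M_1(s,x)e^{v(s)}B(x),\qquad v(s)=\frac{(r_0-r_1)s^2}{2(1+r_1)}. \tag{10}
$$

Second,
$$
e_s\,M_1^\rho\,\frac{d\mu}{d\gamma}=M_2\exp\{h_\rho(\eta)+\min(\eta,\rho\beta)s^2/2\}. \tag{11}
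$$
To check this, take logarithms and use $d\mu/d\gamma=\sqrt q\exp\{-r_0x^2/(2q)\}$. The terms in $sx$ agree because $\beta=1+\rho$. Those in $x^2$ agree because $r_2=r_0+\rho r_1$, and the constants agree by (8). If $t>0$, then $\beta_i^2q/(1+r_i)=r_i/\sigma^2$ and $1+\eta=r_0/\sigma^2$, so the terms in $s^2$ agree as well. If $t=0$, they agree because $1+\rho+\rho\beta=\beta^2$.

Third, let $\tau=(1+r_2)/\{\beta(1+r_1)\}$, which is less than 1 by Lemma 1(a). The Ornstein–Uhlenbeck transition $x\mapsto\mathcal N\{\tau x,q(1-\tau^2)\}$ carries $V_2(\cdot\mid s)$ to $V_1(\cdot\mid s)$. Indeed, the means agree, and the resulting variance is
$$
q\Big(1-\frac{\tau^2r_2}{1+r_2}\Big)=\frac q{1+r_1}.
$$
Let $\mathcal O$ be the Ornstein–Uhlenbeck operator with correlation $\sqrt\tau$. It is a Markov operator, self-adjoint with respect to $\gamma$, and $M_1(s,\cdot)=\mathcal O^2M_2(s,\cdot)$.

Now restrict the model to finitely many coordinates, with $\eta=\eta_j$ in coordinate $j$. Take products of $\gamma$, $M_i$, $B$ and $\mathcal O$, and the sum of the functions $v$. Put $g_i=\int M_i(s,\cdot)e^{v(s)}dG$. By (10), $\Lambda(s,x)=M_1e^v/g_1$. Writing $Q=\exp\{T/2+\sum_jh_\rho(\eta_j)\}$, identity (11) gives
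$$
J_\rho(G)\le Q\iint\Big\{\frac{e^{v(s)}}{g_1(x)}\Big\}^\rho M_2(s,x)\,d\gamma\,dG\le Q\Big(\int\frac{g_2}{g_1}\,d\gamma\Big)^\rho .
$$
The last step is Jensen's inequality for the probability measure $M_2\,d\gamma\,dG$. Since $g_1=\mathcal O(\mathcal Og_2)$, a second use of Jensen's inequality and self-adjointness yield
$$
\int\frac{g_2}{g_1}\,d\gamma\le\int g_2\,\mathcal O\Big(\frac1{\mathcal Og_2}\Big)d\gamma=\int\frac{\mathcal Og_2}{\mathcal Og_2}\,d\gamma=1 .
$$

The finite-coordinate versions of $e_s$ and $p_G$ are martingales that converge almost everywhere to $e_s$ and $p_G>0$. Fatou's lemma completes the proof. ∎

#### A.1.3 Proof of Lemma 3

We combine random coding with a change of channel, as in Dueck and Körner (1979). Write $\kappa=\kappa_\rho$ and $\eta_j=\kappa(j/m)^{2a}$. Keep the $N=O(m)$ coordinates with $\eta_j<\rho\beta$, and use the product notation of the previous proof. Let $\pi=\bigotimes_{j\le N}\mathcal N(0,\sigma_j^2)$. Both channels $V_i$ carry $\pi$ to $\gamma$. In particular, $\int M_1(s,x)\,d\pi(s)=1$.

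Let $S\sim\pi$ and $X\sim V_2(\cdot\mid S)$. In one coordinate, $E(SX)=r_2/\beta$, so (9) gives $E\log M_1=\ell$. Also,
$$
\log M_1=\frac12\log(1+r_1)+\frac{X^2}{2q}-\frac{1+r_1}{2q}\Big(X-\frac{qS}{1+r_1}\Big)^2 .
$$
Both quadratic terms have mean at most $1/2$, since $\ell\ge\frac12\log(1+r_1)$. Lemma 1(a) also gives $E(\eta S^2)\le3$ and $Ev(S)\le1/4$. All four quantities are squares of centered Gaussian variables. After summing over coordinates, $\log M_1$, $\sum_j\eta_jS_j^2$ and $v(S)$ therefore have variance $O(m)$.

The bounds in the proof of Lemma 1(b) ensure that the Riemann sums of its three integrals converge. We can thus choose $\Delta=o(m)$, with $\Delta\to\infty$, such that $|\sum_jh_\rho(\eta_j)-a\kappa m|\le\Delta$ and the following events have probability tending to one:
$$
\mathcal T=\Big\{\Big|\sum_j\eta_jS_j^2-\kappa m\Big|\le\Delta,\ |v(S)-Ev(S)|\le\Delta\Big\},
$$
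$$
\mathcal A=\mathcal T\cap\{|\log M_1-m\Psi'(\rho)|\le\Delta\}.
$$
Images in $\mathcal T$ satisfy the required ellipsoid bound.

Draw $K=\lceil e^{m\Psi'(\rho)-4\Delta}\rceil$ images independently from $\pi(\cdot\mid\mathcal T)$, and let $X\sim V_2(\cdot\mid s^k)$. When $(s^k,X)\in\mathcal A$, identity (10) gives
$$
E\Big\{\sum_{l\ne k}\frac{e_{s^l}(X)}{e_{s^k}(X)}\,\Big|\,s^k,X\Big\}\le\frac{(K-1)e^{2\Delta}}{\pi(\mathcal T)M_1(s^k,X)}\le2e^{-\Delta}.
$$
So, with probability tending to one, both $(s^k,X)\in\mathcal A$ and $X\in A_k$. Fix a draw for which this event has $V_2(\cdot\mid s^k)$-probability at least $1/2$ for at least $3K/4$ indices. On $\mathcal A$, identity (11) gives
$$
e_s\,d\mu\ge e^{-mD_\rho-3\Delta}\,dV_2(\cdot\mid s).
$$
The first bound in (6) follows for these indices.

Let $G_0$ be uniform on the chosen images, and let $k_*$ be the random index of $S$. Then $\Lambda=Kw_{k_*}(X)$. Since $w_k\le1$, Lemma 2 gives
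$$
\sum_k\int w_k^2\,dP_0=Ew_{k_*}(X)\le K^{-\rho}J_\rho(G_0)\le e^{-mD_\rho+6\Delta}.
$$
By Markov's inequality, the second bound in (6) holds for at least $3K/4$ indices. At least $K/2$ indices satisfy both bounds. ∎

#### A.1.4 Proof of Lemma 4

(a) Add an independent observation with index $n+1$. Let $L_i(\psi)$ be the squared loss on observation $i$, and let $\bar\psi_i=\int\psi\,d\Pi_i$. For $|y|\le1$, the map $z\mapsto e^{-(y-z)^2/8}$ is concave on $[-1,1]$. Hence
$$
L_{i+1}(\bar\psi_i)\le-8\log\int e^{-L_{i+1}/8}d\Pi_i .
$$
The right sides telescope, and the Gibbs variational inequality gives
$$
\sum_{i=0}^nL_{i+1}(\bar\psi_i)\le-8\log\int e^{-\sum_iL_i/8}d\Pi\le\int\sum_{i=1}^{n+1}L_i\,d\nu+8\,\mathrm{KL}(\nu\|\Pi).
$$
Take expectations, subtract $(n+1)E\{Y-f_G(X)\}^2$, and use convexity of the square.

(b) For independent copies $U_k$ of an integrable variable $U$, split $U$ at $|U|=K$. Since $\omega(u+v)\le4u^2+4|v|$,
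$$
E\omega\Big(K^{-1}\sum_kU_k-EU\Big)\le8E\min(U^2/K,|U|).
$$
Apply this at each $x$ to $U=\zeta_1\Lambda(S^1,x)$, or to $U=\Lambda(S^1,x)$. Then integrate, noting that $\Lambda(s,x)\,dG\,dP_G$ is the joint law of $(S,X)$. ∎

#### A.1.5 Proof of Lemma 5

Put $\varepsilon^2=(J/n^\rho)^{1/(1+\rho)}$, which is at least $n^{-1/2}$. We may assume $\varepsilon\le1$. Let $K=n\varepsilon^2$, so that $JK^{-\rho}=\varepsilon^2$. Let $L$ be the largest integer with $4^{-L}\ge\varepsilon^2$, and put $K_l=\lceil K4^{-l/\rho}\rceil$ for $0\le l\le L$. Since $K4^{-l/\rho}\ge1$ and $\rho\le2a$,
$$
K_l\le2K2^{-l/a},\qquad4^{-l}JK_l^{-\rho}\le\varepsilon^2 . \tag{12}
$$

Fix $G$ and drop it from the notation. Let $\pi_l$ map $\mathcal S$ to a nearest point in a net of radius $\delta_l=c2^{-l}/\sqrt{\log n}$. Define
$$
\chi_l=\frac{e_{\pi_ls}}{e_s}-1,\qquad d_0=e_{\pi_0s},\qquad d_l=e_{\pi_ls}-e_{\pi_{l-1}s},\qquad\xi_l=\frac{d_l}{e_s}.
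$$
Under the joint law of $(S,X)$,
$$
1+\chi_l=\exp\{Z(\pi_lS-S)-\|\pi_lS-S\|^2/2\}.
$$
For small $c$, it follows that $E\chi_l^4\le C\delta_l^4$ and $\Pr(|\chi_l|>2^{-l}/8)\le2n^{-4}$. Hence $E\xi_l^4\le C$, and $|\xi_l|\le2^{1-l}$ outside an event of probability $4n^{-4}$.

*A coarse density.* Draw $K_0$ images from $G$, and put $\tilde p=K_0^{-1}\sum_ke_{\pi_0S^k}$. With $\bar\Lambda=K_0^{-1}\sum_k\Lambda(S^k,\cdot)$,
$$
|\tilde p/p-1|\le|\bar\Lambda-1|+\bar\Lambda/8+K_0^{-1}\sum_k\big(\Lambda|\chi_0|1\{|\chi_0|>1/8\}\big)(S^k,\cdot).
$$
The last term has expected $P$-integral at most $Cn^{-2}$. By Lemma 4(b) and Markov's inequality, we can fix a draw for which $\Omega=\{p/2\le\tilde p\le2p\}$ satisfies $P(\Omega^c)\le C\varepsilon^2$.

*Clipped sampling.* Let $\bar d_l(s,x)$ be $d_l(s,x)$ clipped at $\pm2^{-l}K_l\tilde p(x)$. Draw fresh independent pairs $(S^{lk},\zeta_{lk})$ as in Lemma 4(b), and set
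$$
\hat g=\sum_{l=0}^LK_l^{-1}\sum_{k\le K_l}\zeta_{lk}\,\bar d_l(S^{lk},\cdot).
$$
Define $\hat p$ in the same way without the signs. On $\Omega$, the error $(\hat g-g)/p$ has three sources.

The clipping bias at level $l$ is at most $E[\,|\xi_l|1\{\Lambda|\xi_l|>2^{-l-1}K_l\}\mid X]$ in absolute value. By (12), its squared $L^2(P)$ norm is at most
$$
4^{1-l}\Pr(\Lambda>K_l/4)+Cn^{-2}\le C\varepsilon^2 .
$$

The integrated sampling variance at level $l$ is at most
$$
K_l^{-1}E\big\{|\xi_l|\min(\Lambda|\xi_l|,2^{1-l}K_l)\big\}\le4^{1-l}E\min(\Lambda/K_l,1)+Cn^{-2}\le C\varepsilon^2 .
$$

The remaining error is $E(Y\chi_L\mid X)$, whose squared norm is at most $C\delta_L^2\le C\varepsilon^2$.

The same three bounds apply to $\hat p$. By $(*)$, some draw gives a clipped ratio $\psi$ with $\|\psi-f_G\|_G^2\le C(L+1)^2\varepsilon^2$.

*Counting.* The function $\psi$ is determined by $K_0$ points of the coarsest net and, at each level $l$, by $K_l$ signs and at most $2K_l$ net points. It therefore belongs to a finite family that does not depend on $G$. By (12), the log-cardinality of this family is at most
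$$
C\sum_lK_lA\delta_l^{-1/a}\le CA(L+1)(\log n)^{1/(2a)}\,n\varepsilon^2 .
$$
Since $L\le\log n$, Lemma 4(a) with the uniform prior on this family proves the result. ∎

#### A.1.6 Proof of Lemma 6

The functions $D_\rho$ and $\lambda_\rho$ are uniformly continuous on $[0,1]$. It therefore suffices to prove the bound uniformly in $n$ for each fixed $\rho\in(0,1]$. Take the images of Lemma 3, and call $k$ good if it satisfies (6).

Let $0<\delta\le\delta_*$, where $\delta_*$ is a small absolute constant, and put $N'=\lceil\delta^{-1/a}\rceil$. For each $k$, let $u^k$ have entries $\pm\delta/\sqrt{N'}$ in coordinates $N+1,\dots,N+N'$ and zeros elsewhere. Define $G_u$ by choosing a uniform index $k$ and an independent uniform sign $Y$, and setting
$$
S=s^k+Yu^k .
$$
This adds at most $(N+N')^{2a}\delta^2\le C(m^{2a}+1)=o(R^2)$ to the squared ellipsoid norm.

Put $z_k=x(u^k)$. Under $P_0$, each $z_k$ is $\mathcal N(0,\delta^2)$ and independent of the first $N$ coordinates, which determine the weights $w_l$. We have
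$$
\frac{dP_{G_u}}{dP_0}=e^{-\delta^2/2}\sum_lw_l\cosh z_l\ge\frac12,\qquad f_u:=f_{G_u}=\frac{\sum_lw_l\sinh z_l}{\sum_lw_l\cosh z_l}.
$$
Since $|f_u|\le1$,
$$
\Big|f_u-\sum_lw_lz_l\Big|\le\sum_lw_l\big(|\sinh z_l-z_l|+\cosh z_l-1\big).
$$
Under $P_0(\cdot\mid A_k)$, the $L^2$ norm of $f_u-z_k$ is therefore at most $C\delta^2+\delta/50\le\delta/10$.

Let $\hat f$ be an estimator, which we may take to be bounded. For $N<j\le N+N'$, define $\hat u^k_j=\int\hat f(x)x_j\,dP_0(x\mid A_k)$. The sets $A_k$ are disjoint, so Bessel's inequality gives
$$
\|\hat f-f_u\|_{G_u}^2\ge\frac12\sum_{k\text{ good}}P_0(A_k)\Big(\frac12\|\hat u^k-u^k\|^2-\frac{\delta^2}{100}\Big). \tag{13}
$$

Suppose $u$ and $\tilde u$ differ in one sign at a good index $k$. Given $Y=y$, the chi-squared divergence between the two laws of $X$ is
$$
\int\frac{w_k^2(e_{yu^k}-e_{y\tilde u^k})^2}{\sum_lw_le_{yu^l}}\,dP_0\le\frac{C\delta^2}{N'}\int w_k^2\,dP_0\le\delta^{2+1/a}e^{-m\lambda_\rho+o(m)}. \tag{14}
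$$
For the first inequality, use $1/\sum_lw_le_{yu^l}\le\sum_lw_l/e_{yu^l}$ and apply Cauchy–Schwarz conditionally on the first $N$ coordinates. The required bounds are $\|1/e_{yu^l}\|_{L^2(\mu)}\le C$ and $\|e_{yu^k}-e_{y\tilde u^k}\|_{L^4(\mu)}\le C\|u^k-\tilde u^k\|$.

Choose the largest $\delta\le\delta_*$ for which the right side of (14) is at most $1/(2n)$. Then
$$
\log(1/\delta^2)=\frac{2a}{2a+1}(\log n-m\lambda_\rho)_++o(m).
$$
By Pinsker's inequality, the two laws of the full sample are within $1/2$ in total variation. Assouad's argument now applies. Under uniform random signs, each coordinate of a good $u^k$ has mean squared error at least $\delta^2/(4N')$. By (13) and (6), the average risk is at least
$$
\frac{\delta^2}{20}\sum_{k\text{ good}}P_0(A_k)\ge\delta^2e^{-mD_\rho-o(m)}.
$$
None of the $o(m)$ terms depends on $n$. ∎

### A.2 Proof of Theorems and Corollary

#### A.2.1 Proof of Theorem 1

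Apply Lemma 2 with $\eta_j=\kappa_\rho(j/m)^{2a}$ and $T=\kappa_\rho m$. Since $h_\rho$ is nonincreasing, Lemma 1(b) gives $\sum_jh_\rho(\eta_j)\le a\kappa_\rho m$. This proves the upper bound.

For the uniform law $G_0$ on the images of Lemma 3,
$$
J_\rho(G_0)=K^\rho\sum_k\int w_k^{1+\rho}\,dP_0\ge K^\rho e^{-mD_\rho-o(m)}=e^{m\Psi(\rho)-o(m)}.
$$
This proves the lower bound. ∎

#### A.2.2 Proof of Theorem 2

(a) For $\delta\le1$, the ellipsoid has $\delta$-entropy at most $C(R/\delta)^{1/a}$ (Kolmogorov and Tikhomirov, 1959). Apply Lemma 5 with $J=e^{m\Psi(\rho)}$ and optimize over $\rho$. The case $\rho=0$ is the bound $\mathcal R_n\le1$.

(b) The definitions give
$$
\frac{\rho\lambda-\Psi(\rho)}{1+\rho}=D_\rho+\frac\rho{1+\rho}(\lambda-\lambda_\rho). \tag{15}
$$
Let $\bar\rho=\min(1,2a)$, and note that $D_0=0$ and $\lambda_0=c_a$. Choose $\rho$ in Lemma 6 as follows.

- If $\lambda\le c_a$, take $\rho=0$.
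- If $c_a<\lambda\le\lambda_{\bar\rho}$, take $\rho\le\bar\rho$ with $\lambda_\rho=\lambda$. It exists by continuity.
- If $\lambda\ge\lambda_{\bar\rho}$ and $a\le1/2$, take $\rho=2a$.

In each case, Lemma 6 bounds $\log(1/\mathcal R_n)$ by $m$ times the value in (15), plus $o(m)$. That value is at most $\mathsf E(\lambda)$.

(c) Fix $\lambda>0$ and let $m\to\infty$. Comparison with (a) shows that each choice of $\rho$ above attains the maximum defining $\mathsf E(\lambda)$. In particular, $\mathsf E(\lambda)=0$ for $\lambda\le c_a$. For $\lambda>c_a$, positivity follows from $\Psi'(0)=c_a$.

Finally, take $\rho=1$. By (11), $\ell-h_1-\eta\sigma^2/2$ is the mean Kullback–Leibler divergence of $V_2(\cdot\mid S)$ from $\mathcal N(S,1)$ when $t>0$. It is positive, because the variance $q/(1+r_2)$ is less than 1. Its integral is $D_1$, by Lemma 1(b). Thus $\mathsf E(\lambda)\ge D_1>0$ at $\lambda=\lambda_1$ when $a\ge1/2$, which forces $\lambda_1>c_a$.

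When $a<1/2$, we argue directly. By Theorem 1, $\Psi$ is a limit of suprema of the convex functions $\rho\mapsto m^{-1}\log J_\rho(G)$. It is therefore convex, and $\lambda_1=\Psi'(1)+D_1>\Psi'(0)=c_a$. ∎

#### A.2.3 Proof of Theorem 3

(a) We first show that, for all $s\in\mathcal E$,
$$
\Pr(\|\phi_1-s\|\le3\delta)\ge\exp\{-C(R/\delta)^b\}. \tag{16}
$$
Let $\bar s$ consist of the first $\lceil(R/\delta)^{1/a}\rceil$ terms of $s$, so that $\|s-\bar s\|\le\delta$. Let $\chi$ be a smooth, odd, nondecreasing function equal to 1 on $[1,\infty)$, and put $w=\bar s+\upsilon\chi(\bar s/\delta)$. Then $|\mathfrak T_\upsilon(w)-\bar s|\le\delta$. Each fixed $C^k$ norm of $w$ is bounded by a polynomial in $R/\delta$.

The reproducing kernel Hilbert space $\mathbb H$ of a Matérn process is a Sobolev space, so $\|w\|_{\mathbb H}$ has such a bound too. For Matérn smoothness $\nu$, we have $\Pr(\|\tilde\phi_1\|_\infty\le\delta)\ge\exp(-C\delta^{-d/\nu})$ (van der Vaart and van Zanten, 2011). The Cameron–Martin inequality gives
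$$
\Pr(\|\tilde\phi_1-w\|_\infty\le\delta)\ge e^{-\|w\|_{\mathbb H}^2/2}\Pr(\|\tilde\phi_1\|_\infty\le\delta).
$$
Since $\mathfrak T_\upsilon$ is 1-Lipschitz, (16) follows.

By Lemma 4(b), fix $(S^k,\zeta_k)_{k\le K}$ for which the two integrals in that lemma sum to at most $16E\min(1,\Lambda/K)$. Consider the networks with width $K$, these signs, and $\|\phi_k-S^k\|\le3\delta$ for all $k$. By (16), they have prior probability at least $\exp\{-CK(R/\delta)^b\}$.

Pinsker's inequality gives $\|e_{\phi_k}-e_{S^k}\|_{L^1(\mu)}\le3\delta$. By $(*)$, every such network satisfies
$$
\|\psi-f_G\|_G^2\le C\{E\min(1,\Lambda/K)+\delta\}.
$$
Apply Lemma 4(a) to the prior conditioned on this set.

(b) Above the threshold, take $K=\lceil e^{(1+\theta/2)c_am}\rceil$ and $\delta=e^{-\theta c_am/(4b)}$ in (a). By Theorem 1,
$$
E\min(1,\Lambda/K)\le e^{m\Psi(\rho)}K^{-\rho}.
$$
This is exponentially small for a small fixed $\rho$, since $\Psi'(0)=c_a$. The other two terms in (a) are also exponentially small.

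Below the threshold, put $N=\lfloor(1-\theta/4)c_am/a\rfloor$. Let $\pi$ have independent centered Gaussian coordinates with variances $(N/j)^{2a}-1$ for $j\le N$, and zero coordinates thereafter. Under $\pi$, the squared ellipsoid norm has mean $\{(1-\theta/4)^{2a+1}+o(1)\}R^2$ and variance $o(R^4)$. Hence $\pi(\mathcal E)\to1$. The variable $\log\Lambda$ for the input law $\pi$ has mean $a\sum_{j\le N}\log(N/j)=aN+o(m)$ and variance at most $N$.

Draw $K=\lceil e^{(1-\theta/2)c_am}\rceil$ images from $\pi(\cdot\mid\mathcal E)$, and let $X=s^k+Z$. Given $(s^k,X)$, the mean of $\sum_{l\ne k}e_{s^l}(X)/e_{s^k}(X)$ is at most $K/\{\pi(\mathcal E)\Lambda\}$, which tends to zero in probability. So some choice of the images allows a uniform index $k$ to be recovered from $X$ with error probability $o(1)$.

Give these images independent uniform signs, and let $Y$ be the sign of the latent image. For every assignment of signs, the Bayes squared prediction error is $o(1)$. With probability at least $1-n/K$, the latent image of a new subject does not occur in the sample. Its sign is then independent of the sample and of the new noisy image. Every estimator therefore has average prediction error at least $1-n/K=1-o(1)$. Hence $\mathcal R_n\to1$. ∎

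#### A.2.4 Proof of Corollary 4

Restriction to $\mathcal B\setminus\mathcal U$ gives model (1) in $L^2(\mathcal B\setminus\mathcal U)$. It does not increase covering numbers. By data processing for Rényi divergence, it does not increase $J_\rho$ either. Lemma 5 therefore gives estimators $\hat f$ and $\hat f_{-\mathcal U}$ from the first $n$ subjects, each with risk at most $\varepsilon_n^2$.

Let $\|\cdot\|_n$ be the empirical norm on the other $n$ subjects, and put $\hat I(\mathcal U)=\|\hat f-\hat f_{-\mathcal U}\|_n$. The function $g=f_G-f_{G,-\mathcal U}$ is bounded by 2. If $\|g\|_G>0$, then
$$
E(\|g\|_n-\|g\|_G)^2\le\frac{\operatorname{Var}(\|g\|_n^2)}{\|g\|_G^2}\le\frac4n,
$$
and otherwise the left side is zero. Since $1/n\le C\varepsilon_n^2$, the triangle inequality gives the risk bound. Markov's inequality and a union bound give the selection statement. ∎
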